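# The Mixing Time of the Random Walk on $2\times n$ Contingency Tables

Claude

*Autonomous unpublished manuscript*

**ABSTRACT:** Fix the row and column sums of a $2\times n$ array of nonnegative integers, and let $R$ be the smaller row sum. The standard random walk on such arrays changes a random $2\times2$ subarray by $\pm1$. Hernek proved that it mixes in $O(n^2R^2)$ steps. We determine its mixing time up to universal constant factors for every choice of row and column sums. The answer is an explicit function of these sums. It is always $O(nR^2)$, and this order is attained.

## 1. INTRODUCTION

A contingency table is an array of nonnegative integers with prescribed row and column sums, called its margins. Uniformly random tables are needed for the volume test of Diaconis and Efron [4]. They are commonly generated by the walk of Diaconis and Gangolli [5], which adds $\pm\left(\begin{smallmatrix}1&-1\\-1&1\end{smallmatrix}\right)$ to a random $2\times 2$ subarray whenever the entries remain nonnegative.

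For two rows and $n$ columns, Hernek [11] bounded the mixing time by $O(n^2R^2)$, where $R$ is the smaller row sum. We prove that for all margins the mixing time is $\Theta(nT)$, with universal constants, where $T$ is given by (1) below. Three examples show the range of behavior.

- For column sums $(R,R,1,\dots,1)$ with $n\le R+2$, the order is $nR^2$. No margins give a larger order.
- For column sums $(n,1,\dots,1)$ and $R=n-1$, the order is $n^2\ln n$.
- If every column sum is $c$, and $\rho=1+R/n$, the order is $n\rho\min\{c,R\}+n\rho^2\ln(1+\min\{n,R\})$.

In related work, sharp results are known for two symmetric families. Unit column sums give the Bernoulli–Laplace model [6]. Column sums of at least $R$ give the mean-field zero-range process. Morris [15] found the order of its spectral gap, and Merle and Salez [14] proved cutoff when $R/n$ tends to a positive constant; see also [10]. We know of no earlier matching bounds for general margins. Other algorithms can be faster when the entries are large: heat-bath chains are analyzed in [7] for two rows and in [3] for a fixed number of rows, and the preprint [16] gives a polynomial-time exact sampler for all shapes. The analogous walk on binary tables is treated in [9].

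We borrow the pairing of moves from Hernek [11], the exchange of two sites from Morris [15], the tracking of an extra particle conditionally on the others from Hermon and Salez [10], and path coupling from Bubley and Dyer [2]. The main additions are a deterministic contraction inequality (Lemma 4) and a pathwise comparison that controls the drift (Section 3.3).

## 2. THE MARKOV CHAIN

Let $n\ge2$, let the column sums be $c_1\ge\dots\ge c_n\ge1$ with total $N$, and let $1\le R\le N/2$. We identify a table with its row $x$ of sum $R$, and say that *site* $j$ holds $x_j$ *units*. The site is *empty* if $x_j=0$ and *full* if $x_j=c_j$. A *configuration* is an integer vector with $0\le x_j\le c_j$ and any total. A step is as follows.

1. With probability $\frac12$, do nothing.
2. Otherwise choose a uniform ordered pair $i\ne j$ and attempt the move $i\to j$. It transfers one unit from $i$ to $j$, unless $i$ is empty or $j$ is full.

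The chain is irreducible and symmetric, so its stationary law $\pi$ is uniform. Throughout, $C,\gamma>0$ and the constants in $\lesssim$ and $\asymp$ are universal.

Put $N'=N-c_1$ and $V_0=\sum_{j\ge2}c_j^2$. For $\theta\ge0$, let $\nu_\theta$ make $\xi_2,\dots,\xi_n$ independent, with $\Pr(\xi_j=k)\propto e^{-\theta k}$ on $\{0,\dots,c_j\}$. Let $m(\theta)$ and $V(\theta)=-m'(\theta)$ be the mean and variance of their sum. For $0\le s\le N'/2$, define $\theta(s)\in[0,\infty]$ by $m(\theta(s))=s$. Set
$$s_0=\max\{0,R-c_1\},\qquad s_*=\min\{R,N'/2\},\qquad u_*=R-s_*,\qquad\theta_*=\theta(s_*),$$
$$\lambda(s)=\min\{1+1/\theta(s),\ c_1,\ \sqrt{V_0}\},\qquad L=\lambda(s_*),\qquad \ell_k=\min\{c_k,L\}.$$
The function $\lambda$ is nondecreasing. Our time scale is
$$T=H+\max_{k\le\min\{n,R\}}\ell_k^2\ln(k+1),\qquad\text{where } H=\sum_{s=s_0}^{\lfloor s_*\rfloor}\lambda(s).\tag{1}$$
Roughly, $H$ is the time needed to drain the largest column, and the second term is the time needed to refresh all columns.

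The values of $R-x_1$ form an integer interval $I$ starting at $s_0$, with $|I|=1+\min\{c_1,R,N'\}$. No coordinate takes more than $|I|$ values. At least half of $I$ lies in $[s_0,s_*]$, so $|I|\le2H$.

For $\theta\le1$, the variable $\xi_j$ has variance $\asymp a^2$ and $p$th moment $\asymp a^p$ for $p\le4$, where $a=\min\{c_j,1/\theta\}$. For $\theta\ge1$ these quantities are all $\asymp e^{-\theta}$. In particular $L\lesssim1+s_*$, and
$$V(\theta)\asymp\theta^{-2}g(1/\theta)\quad(0<\theta\le1),\qquad\text{where } g(\ell)=\sum_{j\ge2}\min\{1,c_j/\ell\}^2.\tag{2}$$
A sum $S$ of such variables, with mean $\mu$ and variance $\sigma^2$, is log-concave and satisfies the standard estimates
$$\Pr(S=s)\lesssim\frac{e^{-\gamma|s-\mu|/(1+\sigma)}}{1+\sigma},\qquad \Pr(S=s)\gtrsim\frac1\sigma\quad\text{if }\sigma\ge1,\ |s-\mu|\le\gamma\sigma.\tag{3}$$
Indeed, for $\sigma\ge1$ the fourth central moment is $O(\sigma^4)$, so both intervals $\mu\pm[\gamma\sigma,C\sigma]$ have probability $\gtrsim1$. Unimodality gives the lower bound, and log-concavity with Chebyshev's inequality then gives the upper bound.

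Let $f(x)$ be the number of sites that are not full. Given $k$ with $\ell=\ell_k\ge100$, and $j\le k$, cut the integers of $[0.4\ell,c_j-0.4\ell]$ into consecutive blocks of size $2\lfloor\ell/11\rfloor$, discarding a remainder. Call $j$ *low* or *high* if $x_j$ lies in the lower or upper half of a block.

**Lemma 1.** *Suppose $s_*$ exceeds a suitable constant.*

*(a) $\pi(x_1=u)\lesssim L^{-1}e^{-\gamma|u-u_*|/L}$.*

*(b) $\pi(f<n/8)\lesssim1/n$. There is $\gamma_0>0$ such that, if $\ell_k\ge100$, then with probability $1-O(1/k)$ at least $\gamma_0k$ sites $j\le k$ are low and at least $\gamma_0k$ are high.*

*Proof.* Put $\sigma^2=V(\theta_*)$. The moment estimates give $\sigma^2\gtrsim s_*$ and $L\lesssim\sigma\lesssim\sqrt{V_0}$. Also $s_*-s_0\ge\min\{s_*,c_1/2\}\gtrsim L$.

The law of $(x_2,\dots,x_n)$ is $\nu_{\theta_*}$ reweighted by $w(S)$, where $w(s)=e^{\theta_*(s-s_*)}1_I(s)\le1$. Applying (3) just below $s_*$ gives $\mathrm E\,w(S)\gtrsim L/\sigma$. Whichever term attains the minimum defining $L$, we have $w(s)\Pr(S=s)\lesssim\sigma^{-1}e^{-\gamma|s-s_*|/L}$. This proves (a).

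The even sites carry a constant fraction of the variance. So, conditionally on the odd sites, $w(S)$ has mean $\lesssim\min\{1,\sum_sw(s)/\sigma\}\lesssim L/\sigma$. Hence the law of $(x_3,x_5,\dots)$ has bounded density with respect to the product law. Under that law each site is full with probability at most $\frac12$. If $\ell_k\ge100$, then $\theta_*\ell_k\lesssim1$, so each $j\le k$ is low with probability $\gtrsim1$, and likewise high. Chebyshev's inequality gives (b). ∎

## 3. BOUNDING THE MIXING TIME

Let $P_x^t$ be the law after $t$ steps from $x$. Let $\tau(\epsilon)$ be the least $t$ with $\max_x\|P_x^t-\pi\|\le\epsilon$ in total variation, and put $\tau=\tau(1/4)$. We use two published results.

**Theorem 1** (Aldous [1]; see [17] and [12, Chapter 24]). *For a lazy reversible chain, if $\max_x\|t^{-1}\sum_{s=1}^tP_x^s-\pi\|\le1/4$, then $\tau\le Ct$.*

**Theorem 2** (Efron [8]). *For independent integer random variables with log-concave laws, the joint law conditioned on the sum is stochastically increasing in the sum.*

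Delaying the start by a stopping time $\kappa$ changes the average in Theorem 1 by at most $\mathrm E\kappa/t$. We usually take steps at Poisson rate $2(n-1)$, so that each move is attempted at rate $1/n$, and we call this *real time*. To prove $\tau\lesssim nT$ it therefore suffices to show:

$(*)$ Any two starting states admit randomized stopping times, of mean real time $O(T)$, at which their laws are within $1/8$ of each other.

Section 3.1 reduces this to bringing two copies within $\ell^1$ distance $O(\sqrt T)$. Sections 3.2–3.4 achieve that, and Section 3.5 proves the lower bound.

### 3.1. The Coupling

**Lemma 2.** *The laws at real time $t$ from $x$ and $y$ are within $C\|x-y\|_1/\sqrt t$ of each other. If $\|x-y\|_1\le2D$ for all states, then $\tau\le4(n-1)D(D+1)$. In particular, $\tau\le4(n-1)R(R+1)$.*

*Proof.* Let $\Phi=\|x-y\|_1/2>0$, and choose sites with $y_a>x_a$ and $y_b<x_b$. Attempting the same move in both copies never increases $\Phi$. We do so except as specified below. Consider $k\notin\{a,b\}$.

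1. If $k$ is full in neither copy, pair $a\to k$ in each copy with $b\to k$ in the other. One pair lowers $\Phi$ by one, and the other raises it by at most one.
2. Otherwise, if $k$ is empty in neither copy, pair $k\to a$ in each copy with $k\to b$ in the other. The effect is the same.
3. Otherwise $k$ is full in one copy and empty in the other. Then one of the common attempts $k\to a$, $k\to b$ lowers $\Phi$.

Finally, attempt the moves between $a$ and $b$ separately in the two copies. Two of these four attempts lower $\Phi$.

Thus $\Phi$ has unit jumps, falls at rate at least $1$, and rises at rate at most $1$. Comparison with simple random walk gives the first claim, and a mean coupling time of at most $D(D+1)/2$. There are $n(n-1)+2\le2n(n-1)$ joint attempts, so the coupling also runs in discrete time, where it takes at most $(n-1)D(D+1)$ steps on average. Apply Markov's inequality. ∎

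Since $x_1$ is not constant and changes with probability at most $1/n$ per step, we always have $\tau\gtrsim n$. If $s_*$ is bounded, then $T\asymp1$, and Lemma 2 with $D=\min\{R,N'\}$ gives $\tau\asymp n$. **From now on $s_*$ exceeds a large constant.**

### 3.2. An Extra Unit

In the *firing process*, each nonempty site fires at rate $1$. It sends a unit to a site chosen uniformly from those that are not full, possibly itself. This is the real-time chain sped up by the factor $n/f\ge1$, and it is reversible for $\tilde\pi\propto f\pi$. Times refer to this process unless stated otherwise.

We construct it from independent rate-one Poisson processes $N_j^+,N_j^-$, whose points are the *up letters* and *down letters* of site $j$. Reading a letter changes $x_j$ by $\pm1$. If this would leave $[0,c_j]$, the letter is *blocked* and has no effect. A down letter at position $t$ is read at time $t$. If its site is nonempty, we first read the unread up letters of all sites, in order, until one is not blocked.

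Let $p(t)$ be the position of the last up letter read, and put
$$Y_j(t)=N_j^+(p(t))-N_j^-(t).$$
Maxima and minima of $Y_j$ are taken letter by letter. We often use the fact that the *Poisson noise* $\max_{u\le t}|N_j^\pm(u)-u|$ has mean $O(\sqrt t)$.

**Lemma 3.** *If $B=\sum_j(c_j-x_j)\ge n/4$, then for every stopping time $\kappa$, both $p(\kappa)$ and the real time elapsed by $\kappa$ have mean $O(\mathrm E\kappa+H)$.*

*Proof.* Let $n_+$ count the nonempty sites. Then $\mathrm Ep(\kappa)=\mathrm E\int_0^\kappa n_+/f$, and the real time is $\int_0^\kappa n/f\le\kappa+\int_0^\kappa n_+/f$. The function $\sum_j(c_j-x_j)^2$ has drift at most $2B-2Bn_+/f+2n$, and its values differ by at most $2B|I|$. Dynkin's formula gives $\mathrm E\int_0^\kappa n_+/f\le5\,\mathrm E\kappa+|I|$. ∎

A site is *released* when one of its down letters is blocked, and whenever it is full, even between two letters. Let $U[s,t]$ be the set of sites not released during $[s,t]$.

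Run the process $z_t$ with $R-1$ units, and place an extra unit on a site that is not full. Suppose it is at $a$, and let $F$ be the set of sites not full in $z$.

- If $a$ has a blocked down letter, move the extra unit to a uniform site of $F$, or of $F\setminus\{a\}$ if $c_a=1$.
- If an up letter fills $a$, move the extra unit to a uniform site of $F\setminus\{a\}$.

Then $z_t$ together with the extra unit is a firing process with $R$ units.

Take two initial laws for the extra unit, and let $d(t)$ be the difference of its two laws at time $t$, conditionally on the letters. The corresponding firing processes can be coupled at time $t$ with mean $\ell^1$ distance at most $\mathrm E\|d(t)\|_1$.

The vector $d$ has sum zero and evolves linearly. At each event above, $d_a$ is removed and spread evenly over $F$ or $F\setminus\{a\}$. Let $M(t)$ be the running sum of the amounts added per site. Then
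$$d_j(t)=\begin{cases}d_j(s)+M(t)-M(s),&j\in U[s,t],\\ M(t)-m_j,&j\notin U[s,t],\end{cases}\tag{4}$$
where $m_j$ is the value of $M$ at, or just before, the last release of $j$.

**Lemma 4.** *For any zero-sum initial vector supported on sites that are not full, $\|d(t)\|_1$ and $\|d(t)\|_2$ are nonincreasing, $\|d(t)\|_\infty\le2\|d(0)\|_\infty$, and*
$$\|d(t)\|_2\le\tfrac12\|d(s)\|_2+\|d(s)1_{U[s,t]}\|_2.\tag{5}$$

*Proof.* Each update applies a Markov kernel. It is also a product of two orthogonal projections: set $d_a$ to zero, then subtract the mean over the receiving set. Moreover, it does not increase $\max_jd_j-\min_jd_j$. These facts give the first three claims.

Write $d=d(s)$, $d'=d(t)$ and $U=U[s,t]$. Normalize $M(s)=0$, and let $\alpha$ and $-\beta$ be the maximum and minimum of $M$ on $[s,t]$. When $M=\alpha$, every site released since time $s$ has a nonnegative entry, by (4). The negative part of a zero-sum vector has half its $\ell^1$ norm, so
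$$\tfrac\alpha2\|d'\|_1\le\alpha\sum_{d_j<0}(|d_j|-\alpha)_+\le\tfrac14\sum_{d_j<0}d_j^2.$$
Adding the symmetric inequality gives $\frac{\alpha+\beta}2\|d'\|_1\le\frac14\|d\|_2^2$.

Put $\mu=(\alpha-\beta)/2$. Both $|\mu|$ and all $|\mu-m_j|$ are at most $(\alpha+\beta)/2$. Hence (4) gives
$$\|d'\|_2^2=\sum_jd_j'\,(d_j'-M(t)+\mu)\le\tfrac{\alpha+\beta}2\|d'\|_1+\sum_{j\in U}d'_jd_j\le\tfrac14\|d\|_2^2+\|d'\|_2\|d1_U\|_2.$$
This implies (5). ∎

Cut $[s,t]$ into infinitely many consecutive intervals, with unreleased sets $U_0,U_1,\dots$, and put $\Sigma=\sum_r2^{-r}|U_r|^{1/2}$. Then
$$\|d(t)\|_2\le2\Sigma\|d(0)\|_\infty\quad\text{if the intervals are numbered backward from }t,\tag{6}$$
$$\|d(t)\|_1\le2\Sigma\|d(s)\|_2\quad\text{if they are numbered forward from }s.\tag{7}$$
For (6), iterate (5). For (7), at the start of interval $r$ set aside the entries on $U_r$, together with enough of the other entries to restore zero sum without increasing any absolute value. The part set aside has $\ell^1$ norm at most $2|U_r|^{1/2}$ times the current $\ell^2$ norm, and this norm never grows. By (5), the $\ell^2$ norm of the remainder halves during the interval.

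To use these bounds we need release times.

**Lemma 5.** *For $j\ge2$ and any starting configuration, $\Pr(j\in U[0,t])\lesssim e^{-\gamma t/c_j^2}$.*

*Proof.* Suppose that $x_j$ and $x_1-o$ both lie in $[0,c_j-1]$, for some integer $0\le o\le c_1-c_j$. Say that one of these two sites *exits* if it has a down letter at the bottom of its window or receives a unit at the top. A simultaneous exit is assigned to the firing site. An exit of $j$ releases it.

Up to the first exit, $Y_1-Y_j$ is a martingale of size $O(c_j)$ that jumps at rate at least $\frac12$. So an exit occurs by time $Cc_j^2$ with probability at least $\frac12$. Up to and including that exit, the dynamics is invariant under exchanging $x_j$ and $x_1-o$. Consequently, either the configuration or its exchanged version is *good*, meaning that $j$ is released from it within time $Cc_j^2$ with probability at least $\frac14$.

Let $D=x_1-x_j$. If $D\in[0,c_1-c_j]$, taking $o=D$ shows that the configuration is good. Otherwise $D$ is within $c_j$ of this interval. While $j$ is unreleased, the drift of $D$ is zero or directed toward the interval, and $D$ jumps at rate at least $\frac12$. So within mean time $O(c_j^2)$, either $j$ is released, or $D$ enters the interval or jumps over it. A jump over it requires $c_1=c_j$ and takes a configuration to its exchanged version, so one of the two is good.

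Thus $j$ is released within time $Cc_j^2$ with probability at least $\frac18$. Iterate. ∎

### 3.3. The Drift

Call $j$ *long* if $c_j>L$, and *short* otherwise. Long sites need a better estimate than Lemma 5.

A *schedule* is an interleaving of the sequence of up letters with the sequence of down letters. One schedule *overtakes* another when, after both have read the same letters, it next reads an up letter and the other reads a down letter. Reading a letter is a monotone, 1-Lipschitz map. Also, reading down then up never gives a smaller result than reading up then down. Until it first overtakes, a schedule is obtained from the other by postponing up letters. Hence, from a common initial configuration:

**(O)** When one schedule first overtakes another, its configuration dominates the other's.

We compare the firing process with the schedule of a *$(\phi,b)$-guide*, where $b$ exceeds a constant. The guide is a configuration $\xi$ on sites $2,\dots,n$ whose total is confined to the integers of $[m(\phi)-b,m(\phi)+b]$. It starts from $\nu_\phi$ conditioned on this slab. It reads up letters with a pointer $p'$ of speed $e^{-\phi}$, paused while the total is at the top of the slab. It reads down letters with a pointer $q'$ of speed $1$, paused while the total is at the bottom.

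The guide is reversible and stationary. If $\zeta(r)$ is its total paused time up to time $r$, then (3) gives
$$\mathrm E\zeta(r)\lesssim r/b,\qquad r-\zeta(r)\le q'\le r,\qquad|p'-e^{-\phi}q'|\le\zeta(r).\tag{8}$$
The schedule may have a *head start*: it first reads the letters of one kind up to a stopping position $h$. These letters are not applied to $\xi$, and the corresponding pointer is then measured from $h$.

**Lemma 6.** *There are constants $C_0,\alpha>0$ with the following property. Let $u\ge0$ be an integer with $0\le R-u\le s_*$, put $\ell=1+1/\theta(R-u)$, and suppose $g(\ell)\ge C_0$. Start with at most $R$ units, and let $\kappa$ be the first time that $x_j<u$. Then*
$$\mathrm E[e^{\alpha Y_j(t)/\ell};\kappa>t]\lesssim e^{-\gamma t/\ell^2},\qquad\Pr\Big(\max_{t\le\kappa}Y_j(t)\ge v\Big)\lesssim e^{-2\alpha v/\ell}.$$

*Proof.* Write $g=g(\ell)$. Take a guide with $\phi=1/(2\ell)$ and $b=2V(\phi)^{1/2}\asymp\ell\sqrt g$. If $j\ne1$, let the guide's site $j$ stand for site $1$ and use its letters; lowering a capacity can only lower a height. For large $C_0$, (2) gives
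$$2\Delta:=m(\phi)-b-(R-u)\ge m(\phi)-m(2\phi)-b\gtrsim\ell g.$$

Give the schedule a head start of up letters, ending when $\sum_i(\xi_i(0)-N_i^+(h))_+<\Delta$. Splitting according to whether $N_i^+(v)<v/2$ shows that $\mathrm E(\xi_i(0)-N_i^+(v))_+\lesssim\min\{c_i,\ell\}^3/v^2$. Hence $\Pr(h>v)\lesssim\ell^2/v^2$.

Apply the guide's schedule to $x(0)$. After the head start, the sites other than $j$ always hold more than $R-u+\Delta$ units. In the firing process they hold at most $R-u$ units before $\kappa$. By (O), the firing process does not overtake the guide up to time $\kappa$.

Let $t_1=A\ell^2$. The head start, the paused time $\zeta(2t_1)$ and the Poisson noise up to $2t_1$ have means $O(\ell)$, $O(A\ell/\sqrt g)$ and $O(\sqrt A\,\ell)$. Also $1-e^{-\phi}\ge1/(3\ell)$. So for large $A$ and $C_0$, (8) shows that with probability at least $0.999$,
$$Y_j(t)\le A\ell/10-t/(3\ell)\qquad\text{for all }t\le\min\{t_1,\kappa\}.$$

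This holds from any start. It also holds from the middle of a firing, since one pending letter changes the totals above by at most one. By the strong Markov property, $Y_j$ reaches $rA\ell$ by time $\min\{t_1,\kappa\}$ with probability at most $10^{-3r}$. Therefore
$$\mathrm E[e^{Y_j(t_1)/(A\ell)};\kappa>t_1]\le e^{-1/5}+10^{-3}e+\sum_{r\ge1}10^{-3r}e^{r+1}<0.9,$$
and the maximum of $e^{Y_j/(A\ell)}$ over this period has bounded mean. Iterating over periods proves both claims with $2\alpha=1/A$, using Cauchy–Schwarz for the first. ∎

If long sites exist, then for a large constant $C_1$,
$$0\le s\le s_*-C_1L\quad\Longrightarrow\quad g(1+1/\theta(s))\ge C_0\ \text{ and }\ \lambda(s)=1+1/\theta(s).\tag{9}$$
Indeed, if the first conclusion fails, then $V(\theta)\lesssim\min\{V_0,\theta^{-2}\}$ for $\theta\le\theta(s)$. Integrating gives $s_*-s\lesssim\min\{\sqrt{V_0},1/\theta_*\}\le L$. The first conclusion forces $1+1/\theta(s)\le\sqrt{V_0}$, which with $c_1>L$ gives the second.

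Put $v_0=\lceil u_*+C_1L\rceil$. By Lemma 1 we may assume $\pi(x_1<v_0)\ge\frac12$. Also put
$$T_0=\max_{k\le n}\ell_k^2\ln(k+1).$$
**Until Theorem 3 we assume $R\ge n^{1/10}$**, so that $T_0\lesssim T$. We fix $\varepsilon=10^{-3}$.

**Lemma 7.** *From any state there is a stopping time of mean real time $O(T)$ at which, with probability at least $1-\varepsilon$, we have $|x_1-u_*|\lesssim\sqrt T$ and $x_j\lesssim\sqrt{T\ln(j+1)}$ for all long $j\ge2$.*

*Proof.* We may assume that long sites exist. While $v_r\le\min\{c_1,R\}$, put $\lambda_r=\lambda(R-v_r)$ and $v_{r+1}=v_r+\lceil\lambda_r\rceil$. For $r\ge1$, monotonicity gives $\lambda_r^2\le\sum_{v_{r-1}\le v<v_r}\lambda(R-v)$. So $\sum_r\lambda_r^2\le L^2+H$.

Until a down letter of $j$ is blocked, $x_j(t)\le x_j(0)+Y_j(t)$. By (9) and Lemma 6, the passage time from $\{x_j<v_{r+1}\}$ to $\{x_j<v_r\}$ therefore has conditional tail at most $Ce^{-\gamma t/\lambda_r^2}$. Multiplying exponential moments, the first time $\kappa_j$ with $x_j<v_0$ satisfies
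$$\Pr(\kappa_j>t)\le e^{(CT-\gamma t)/L^2}.$$
There are at most $e^{T_0/L^2}$ long sites, so the maximum of their $\kappa_j$ has mean $O(T)$. After that time, wait until $x_1<v_0$. This again takes mean time $O(T)$, and Lemma 3 converts these bounds to real time.

Suppose $u_*=0$. While $x_j>x_1$, no down letter of $j$ and no up letter of $1$ is blocked. So at the final time $x_j$ is at most $2v_0$ plus the oscillation of $Y_j-Y_1$. With probability $1-\varepsilon/2$, the time and the pointer $p$ are both $O(T)$. Since $\ln(j+1)\lesssim T$, Bernstein's maximal inequality bounds all these oscillations by $C\sqrt{T\ln(j+1)}$, except with probability $\varepsilon/2$.

Suppose $u_*>0$. Then $\theta_*=0$ and $L\ge c_2$, so only site $1$ is long. If $x_1$ is far below $u_*$, repeat the descent with the two rows exchanged. Neither Lemma 6 nor (9) used $R\le N/2$. The exchange preserves $L$, replaces $u_*$ by $c_1-u_*$, and does not increase $H$. Lemma 3 applies because $R>N'/2\ge n/4$. ∎

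Call the margins *broad* if $g(L)\ge C_0$, and *narrow* otherwise. Narrow margins have at most $C_0+1$ long sites. Put $\psi_j(x)=e^{\alpha x_j/L}$ for long $j$ and $\psi_j=1$ for short $j$. Let $\Psi$ be the average of $\psi_j$ over the long sites, or $1$ if there are none.

**Lemma 8.** *For broad margins, and any start $z$ with $R$ or $R-1$ units,*
$$\Pr(j\in U[0,t])\lesssim\psi_j(z)e^{-\gamma t/\ell_j^2}\quad(j\ge2),\qquad\mathrm E\psi_j(z_t)\lesssim1+e^{-\gamma t/L^2}(\psi_j(z)+\Psi(z)).$$

*Proof.* By Lemma 5 we may take $j$ long. Then $L=1+1/\theta_*$ and $s_*=R$, so Lemma 6 applies with $u=0$, $\ell=L$ and $\kappa=\infty$. An unreleased site has $z_j+Y_j(t)\ge0$, which gives the first claim.

Let $t_1$ be a large constant multiple of $L^2$, and let $D=-\min_{t\le t_1}Y_j(t)$. We claim that
$$\mathrm ED\lesssim L(1+\ln\Psi(z)).\tag{10}$$
If $L<3$, use $D\le N_j^-(t_1)$. Otherwise take a guide on all $n$ sites, with $\phi=2\theta_*$ and a slab extending two standard deviations from the mean. Site $1$ adds $O(L)$ to that mean. By (2), the top of the slab is at most $R-1-2\Delta$, with $\Delta\asymp Lg(L)$, provided $C_0$ is large.

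Give the schedule a head start of down letters, ending when $\sum_i(z_i-N_i^-(h))_+<\Delta$. Treating short and long sites separately gives $\Pr(h>v)\lesssim L^2/v^2+\Psi(z)e^{-\gamma v/L}$. Hence $\mathrm Eh\lesssim L(1+\ln\Psi(z))$. Applied to $z$, this schedule has fewer than $R-1$ units after the head start. By (O), it never overtakes the firing process. So $D$ is at most $h+\phi t_1+\zeta(2t_1)$ plus Poisson noise, which proves (10).

Let $Z=\max_{s\le t\le t_1}(Y_j(t)-Y_j(s))$. Apply Lemma 6 at each first passage of $Y_j$ to a nonpositive multiple of $\lceil L\rceil$. This gives $\Pr(Z\ge v)\lesssim(1+\mathrm ED/L)e^{-2\alpha v/L}$. The height of $j$ at time $t\le t_1$ is at most $\max\{z_j+Y_j(t),Z\}$. Thus $\mathrm E\psi_j(z_t)\lesssim\psi_j(z)+\Psi(z)$ for $t\le t_1$, and
$$\mathrm E\psi_j(z_{t_1})\le\tfrac14\psi_j(z)+C(1+\ln\Psi(z))\le\tfrac14\psi_j(z)+\tfrac14\Psi(z)+C'.$$
Average over the long sites and iterate. ∎

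Let $G$ be the set of configurations with $x_j\le C_2L\ln(j+1)$ for all long $j$. For broad margins and large $C_2$, Lemma 8 and Markov's inequality give $\tilde\pi(G)\ge1-\varepsilon$. A state as in Lemma 7 has $\ln\psi_j\lesssim T/L^2$. So, started from such a state, the process lies in $G$ with probability at least $1-\varepsilon$ at each time $t\ge CT$.

### 3.4. The Analysis

Let $K\le n$ maximize $k^{1/4}\ell_k^2$. Every long site has index at most $K$, and
$$\ell_j\le\ell_K(K/j)^{1/8},\qquad\ell_K^2\ln(K+1)\le T_0\lesssim K^{1/4}\ell_K^2,\qquad\sum_je^{-\gamma u/\ell_j^2}\lesssim K(\ell_K^2/u)^4.\tag{11}$$
Since $g(L)\ge(K-1)K^{-1/4}$, narrow margins have $K\lesssim1$.

Let $W_t(x,y)$ be the least mean $\ell^1$ distance over all couplings of the laws at time $t$ from $x$ and $y$. It satisfies the triangle inequality.

**Lemma 9.** *Let $h\ge1$, and suppose $|x_j-y_j|\le h(K/j)^{1/8}$ for all $j$. For broad margins suppose also $x,y\in G$. Then, with $t=CT_0$ and $J=1+K/\ln^4(K+1)$,*
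$$W_t(x,y)\lesssim hK^{1/8}J^{7/8}.$$

*Proof.* Let $z\le x\vee y$ have $R-1$ units. For $s\ge CT_0$, Lemmas 5 and 8 and (11) give $\mathrm E|U[s,s+u]|\lesssim1+K(\ell_K^2/u)^4$. After that time apply (6) and then (7), each with intervals of lengths $2^{-r/4}T_0$. Then $\mathrm E|U_r|\lesssim2^rJ$, so $\mathrm E\Sigma^2\lesssim J$. By Cauchy–Schwarz,
$$\mathrm E\|d(t)\|_1\lesssim J\|d(0)\|_\infty.\tag{12}$$

List the units to be removed in going from $x$ to $y$ in order of site, and do the same for the units to be added. Put $D_0=\lceil hK^{1/8}J^{7/8}\rceil$. Moving the first $D_0$ units costs at most $2D_0$. For $i\ge0$, let group $i$ consist of the units with ranks in $(2^iD_0,2^{i+1}D_0]$ in the two lists. Their sites have indices $\gtrsim2^{8i/7}J$. So each site contributes $O(h_i)$ of them, where $h_i=2^{-i/7}D_0/J$.

Suppose group $i$ has $q$ removals and $q$ additions. Perform them alternately, in independent uniformly random orders. Condition on the sets of the first $k+1$ removals and the first $k$ additions, and let $z$ be the resulting configuration. The preceding state is $z$ plus a uniform unit among the $k+1$ removed. The next state is $z$ plus a uniform unit among the $q-k$ not yet added. For this pair, $\|d(0)\|_\infty\lesssim h_i/\min\{k+1,q-k\}$.

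By (12), the group costs
$$\lesssim\sum_{k=1}^q\min\{1,Jh_i/k\}\lesssim(1+i)2^{-i/7}D_0.$$
Sum over $i$. ∎

This suffices when $K$ is bounded. For large $K$ we show that, near equilibrium, many sites stay unreleased for a while. By (4), this limits the motion of $M$.

**Lemma 10.** *Fix $0<\epsilon<1$, and let $\ell=\ell_k$ with $k$ large. In the stationary firing process, with probability $1-O_\epsilon(1/k)$, at most $\epsilon k$ sites $j\le k$ move by more than $\epsilon\ell$ during a given period of length $\epsilon^3\ell^2/200$.*

*Proof.* We use the forward–backward decomposition of Lyons and Zheng [13]. Let the period be $[0,\delta]$. Let $M_j$ and $\hat M_j$ be the Dynkin martingales of coordinate $j$ for the process and for its time reversal, which has the same law. The compensators cancel, so outside jump times
$$2(x_j(t)-x_j(0))=M_j(t)+\hat M_j(\delta-t)-\hat M_j(\delta).$$
It therefore suffices to bound the probability that $\epsilon k/2$ of the $M_j$ reach absolute value $\epsilon\ell/2$. Stop each $M_j$ when it does.

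Each predictable variation $\langle M_j\rangle$ is at most $\Lambda=\int_0^\delta(1+n/f)$. By Lemma 1, $\mathrm E_{\tilde\pi}[n/f;\,f<n/8]\lesssim1/n$. So $\mathrm E\Lambda\lesssim\delta$ and $\Pr(\Lambda>10\delta)\lesssim1/k$.

The martingale $Z=\sum_{j\le k}(M_j^2-\langle M_j\rangle)$ has finite variation, and has jumps of size $O(\ell)$ at rate at most $k(1+n/f)$. Hence $\mathrm EZ(\delta)^2\lesssim k\ell^4$. On the event in question, $\Lambda\le10\delta$ forces $Z(\delta)\ge\epsilon^3k\ell^2(\frac18-\frac1{20})$. Apply Chebyshev's inequality. ∎

**Lemma 11.** *There are $\gamma_1>0$ and $\delta\asymp\ell_K^2$ such that the following holds for large $K$. For each $s$ there is a function $b_s$ with $\mathrm E_{\tilde\pi}b_s\lesssim1/K$ such that, whenever $\|z-y\|_1\le\gamma_1K\ell_K$,*
$$\Pr\nolimits_z\big(|U[s,s+\delta]|<\gamma_1K\big)\le b_s(y).$$

*Proof.* Run all configurations with common firing clocks. At each ring use a common random ordering of the sites, and send the unit to the first site that is not full, if there is one. This coupling preserves order. So $z_t$ and $y_t$ lie between the processes $w^-$ and $w^+$ started from $z\wedge y$ and $z\vee y$, whose totals differ by $\|z-y\|_1$. The gap $w_j^+-w_j^-$ can decrease only when $w_j^-=0$ or $w_j^+=c_j$, and then only by one.

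Suppose $\ell_K\ge100$. By Lemmas 1 and 10, with probability $1-O(1/K)$ the stationary process $y$ keeps $\gamma_0K$ sites at distance at least $0.3\ell_K$ from both ends throughout $[s,s+\delta]$. At such a site, a gap that reaches $\ell_K/4$ stays at least that large until $s+\delta$. This can happen at no more than $4\gamma_1K$ sites. The others are unreleased in $z$.

Suppose $\ell_K<100$, and take $\delta\le1/40$. With probability $1-O(1/n)$, we have $f(y_s)\ge n/8$ and there are at most $n/20$ rings during the period. For small $\gamma_1$ we then have $f(z_s)\ge n/10$. Each ring releases at most one further site, so $|U[s,s+\delta]|\ge n/20$.

In both cases the exceptional event does not involve $z$. Let $b_s(y)$ be its probability given the initial state $y$. ∎

**Lemma 12.** *Let $K$ be large. Let $(x,y)$ be a random pair of states with $y\sim\tilde\pi$, and let $D\le\gamma_1K\ell_K$. Then for a deterministic $t\lesssim T_0$,*
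$$\mathrm E\big[W_t(x,y);\ x,y\in G,\ \|x-y\|_1\le D\big]\lesssim K^{-1/8}D+L.$$

*Proof.* Join $x$ to $y$ by a shortest path of moves. Each edge has the form $(z+e_b,z+e_a)$, with $z\in G$ and $\|z-y\|_1\le D$. Fix an edge and put $d(0)=e_a-e_b$.

Put $\eta=T_0/\ln K\ge\ell_K^2$. Divide time into *slots* of length $\delta$; the times $s,t,t_0,t_1,w$ below are multiples of $\delta$. Choose $t_0\asymp T_0$ so large that Lemma 8 gives $\Pr(j\in U[0,t_0])\lesssim j^{-2}$ for all $j$, and $\mathrm E\Psi(z_s)\lesssim1$ for $s\ge t_0$. Let $w=\delta\lceil A\eta/\delta\rceil$, with the constant $A$ chosen below, and let $t_1=t_0+w\lceil10\ln K\rceil$. There are $O(K^{1/4})$ slots before $t_1$.

For $s\ge t_0$, let $B_s$ be the event that $a,b\notin U[0,t_0]$ and that every slot before $s$ has at least $\gamma_1K$ unreleased sites. Then
$$\Pr(B_{t_1}^c)\lesssim a^{-2}+b^{-2}+\sum_{s<t_1}b_s(y),\tag{13}$$
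and the last sum has mean $O(K^{-3/4})$. In a slot $[s,s+\delta]$ with that many unreleased sites, (4) and Lemma 4 bound the oscillation $\rho_s$ of $M$ in two ways:
$$\rho_s\lesssim1/K,\qquad\rho_s\lesssim\|d(s)\|_2/\sqrt K.$$
The first bound and (4) show that on $B_s$ we have $\|d(s)\|_\infty\le\omega$, where $\omega=O_A(K^{-3/4})$.

Let $U'$ denote the part of $U$ with indices above $K^{1/4}$. These sites have $\ell_j^2\le4\eta$. If none of them is long, replace $\Psi$ by $1$ below; otherwise $L^2\le4\eta$. For $s\le s'$, Lemma 8 and (11) give
$$\mathrm E\big[\,|U'[s',s'+u]|\ \big|\ \text{past at }s\big]\lesssim\Psi(z_s)K(\ell_K^2/u)^4e^{-\gamma u/\eta}.\tag{14}$$

For $t_0\le s\le t_1$ define
$$p_s^2=\mathrm E[\|d(s)\|_2^2;B_s],\qquad q_s^2=\mathrm E[\|d(s)\|_2^2\Psi(z_s);B_s],\qquad\beta_s=K^{-5/8}+e^{-(s-t_0)/(10w)},$$
and let $X=\max_sp_s/\beta_s$. We show that $X\lesssim1$.

Both $p_s$ and $q_s$ are bounded on $[t_0,t_0+w]$. The product $\|d(s)\|_21_{B_s}$ is nonincreasing, so for large $A$ Lemma 8 gives $q_{s+w}\le\frac12q_s+Cp_s$. Hence $q_s\le C(1+X)\beta_s$, with $C$ independent of $A$.

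If $j$ was released in $[t_0,t]$, then by (4), $|d_j(t)|$ is at most the sum of the $\rho_s$ from the slot of its last release onward. Thus on $B_{t+w}$,
$$\|d(t)1_{U[t,t+w]}\|_2\le\omega K^{1/8}+\omega|U'[t_0,t+w]|^{1/2}+\sum_{t_0\le s<t}\rho_s|U'[s+\delta,t+w]|^{1/2}.$$
Insert this in (5), take root mean squares, and use (14) with the second bound on $\rho_s$. Writing $u_s=t+w-s-\delta\ge w$, we obtain for large $A$
$$p_{t+w}\le\tfrac12p_t+C_A\beta_{t+w}+C\sum_sq_s(\ell_K^2/u_s)^2e^{-\gamma u_s/\eta}.$$
Since $\beta_s\le e^{u_s/(5w)}\beta_{t+w}$, the last term is at most $C(1+X)\beta_{t+w}\ell_K^2/w$. Therefore
$$X\le C_A'+\big(\tfrac12e^{0.1}+C/A\big)X.$$
Fixing a large $A$ gives $X\lesssim1$, and so $p_{t_1}\lesssim K^{-5/8}$.

Now apply (7) from time $t_1$, with intervals of lengths $2^{-r/4}\ell_K^2$. All sites beyond $K$ are short, so $\mathrm E|U_r|\lesssim2^rK$. At the final time $t$,
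$$\mathrm E[\|d(t)\|_1;B_{t_1}]\lesssim\sqrt K\,p_{t_1}\lesssim K^{-1/8}.$$
Add twice the probability (13) and sum over the edges. The terms $a^{-2}+b^{-2}$ add up to $\sum_j|x_j-y_j|j^{-2}$, which is $O(L)$ on $G$. ∎

**Theorem 3.** *For all margins and $0<\epsilon<1$, we have $\tau(\epsilon)\le CnT(1+\ln\epsilon^{-1})$.*

*Proof.* By submultiplicativity it suffices to verify $(*)$.

First suppose $R<n^{1/10}$. Then $n$ is large and $H\ge\min\{c_1,R\}$. Run the firing process for time $C(\min\{c_1,R\}+\ln R)$. With probability $1-\varepsilon$, each initially occupied site has enough down letters to lose all its initial units. There are $O(R^2)$ firings on average. So with probability $1-O(R^4/n)$, the destinations agree with independent uniform sites, are distinct, and avoid the initial support. The final law is thus within $2\varepsilon$ of that of $R$ independently placed units, whatever the start. Lemma 3 now gives $(*)$.

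Next suppose $R\ge n^{1/10}$, and begin with the stopping time of Lemma 7. For narrow margins, apply Lemma 9 to the two resulting states, with $h=C\sqrt T$. This brings them to mean distance $O(\sqrt T)$.

For broad margins, run for a further time $CT$ and compare each copy with a stationary process $y$. Both lie in $G$ with probability at least $1-2\varepsilon$. Apply Lemma 9 with $h=C\ell_K\ln(K+1)$. If $K$ is bounded, the mean distance becomes $O(L)$.

If $K$ is large, the distance is instead at most
$$D_0=CK\ell_K/\ln^{5/2}K\le\gamma_1K\ell_K,$$
except with a further probability $\varepsilon$. Apply Lemma 12 and Markov's inequality eight times. Each application loses probability at most $3\varepsilon$ and replaces the bound $D_i$ by $D_{i+1}=C(K^{-1/8}D_i+L)$. The condition $D_i\le\gamma_1K\ell_K$ persists because $L\le K^{1/8}\ell_K$. We end with $D_8\lesssim L$.

In every case the distance is now $O(\sqrt T)$, outside an event of probability at most $29\varepsilon$. By Lemma 2, a further real time $CT$ brings the compared laws within $30\varepsilon$. So the laws from any two starting states are within $60\varepsilon<1/8$. By Lemma 3, the mean real time used is $O(T)$. ∎

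### 3.5. The Lower Bound

When $L$ is large, Lemma 1 gives $\mathrm{Var}_\pi(x_1)\gtrsim L^2$, while the Dirichlet form of $x_1$ is $O(1/n)$. The relaxation time bound [12, Chapter 12], together with $\tau\gtrsim n$, gives
$$\tau\gtrsim nL^2.\tag{15}$$

**Lemma 13.** *$\tau\gtrsim nH$.*

*Proof.* By (15) we may assume $H\ge A^3L^2$ for a large constant $A$. Then site $1$ is long. Let $\kappa$ be the first time that $x_1<v_0$. Since $\pi(x_1<v_0)\ge\frac12$, this takes at most $4\tau$ steps on average from any start. Real time is at least firing time, so it suffices to find a start with $\mathrm E\kappa\gtrsim H$.

Put $b=\lceil A\sqrt H\rceil$ and $s_r=s_0+rb$, and let $k$ be maximal with $s_k\le s_*-10b$. Build a schedule with a head start of down letters up to position $4b$, followed by stages $r=1,\dots,k$. In stage $r$, run a $(\theta(s_r),b)$-guide for time
$$t_r=b/(1-e^{-\theta(s_r)})\asymp b\lambda(s_r),$$
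where we used (9). Since $\lambda$ is monotone and $bL\lesssim H/\sqrt A$, we have $\sum_rt_r\asymp H$.

Between stages, add units to $\xi$ so that it has the next stationary law. This is possible by Theorem 2, because the laws of the totals increase in likelihood ratio order. Start the firing process from $\xi(0)$ on sites $2,\dots,n$, with the remaining units on site $1$. Thus $R-s_0-2b\le x_1(0)\le R-s_0$.

The total paused time has mean $O(H/b)$, and the Poisson noise has mean $O(\sqrt H)$. Both are $O(b/A)$. So with probability at least $0.9$, throughout every stage $r$, the schedule has read between $(r+2)b$ and $(r+5)b$ more down letters than up letters of site $1$, and its down pointer ends at a position $\gtrsim H$.

On this event, suppose the guide first overtakes the firing process in stage $r$, no later than $\kappa$. By (O), $x_i\le\xi_i$ for $i\ge2$, so $x_1\ge R-s_r-b$. But counting letters gives $x_1\le x_1(0)-(r+2)b\le R-s_r-2b$, a contradiction. Hence $Y_1\ge-(k+5)b$ until $\kappa$ or the end of the schedule.

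By Lemma 6, with probability at least $0.9$ we also have $\max_{t\le\kappa}Y_1\le b$. In that case at most $b$ up letters of site $1$ are blocked. So during the same period $x_1\ge R-s_k-8b\ge u_*+2b>v_0$. The schedule therefore ends before $\kappa$, and $\kappa\gtrsim H$ with probability at least $0.8$. ∎

**Lemma 14.** *For $k\le\min\{n,R\}$, we have $\tau\gtrsim n\ell_k^2\ln(k+1)$.*

*Proof.* By (15) we may assume $k$ is large. We first give a criterion for slow mixing.

Let $\Gamma$ be a set of $2m$ sites, with $m$ large, and let $1\le h\le\ell$. For $\sigma\in\{\pm1\}^\Gamma$, suppose that $x^\sigma=x^0+h\sum_{\sigma_j=1}e_j$ is a configuration, with total $R$ when $\sigma$ is *balanced*, meaning $\sum_j\sigma_j=0$. Run all these configurations for real time $t$ with the same attempted moves. This preserves order.

Let $G_j(\sigma)$ be $(x^\sigma_j(t)-x_j^0)/\ell$, truncated to $[-1,1]$. Write $G_j=A_j+\sigma_jB_j$, where $A_j$ and $B_j\ge0$ do not depend on $\sigma_j$. Let $\partial_i$ denote half the difference between $\sigma_i=1$ and $\sigma_i=-1$. Order preservation gives $\sum_j|\partial_iG_j|\le1$. For uniform $\sigma$ it follows that
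$$\mathrm E\Big(\sum_j\sigma_jA_j\Big)^2=\sum_j\mathrm EA_j^2+\sum_{i\ne j}\mathrm E[\partial_iA_j\,\partial_jA_i]\le2m+\sum_{i,j}\mathrm E(\partial_iG_j)^2\le4m.$$
Balance has probability $\gtrsim m^{-1/2}$. So for uniform balanced $\sigma$, we have $|\sum_j\sigma_jA_j|<m^{0.8}$ with probability $1-O(m^{-0.1})$.

Suppose that, for uniform balanced $\sigma$,
$$\Pr\Big(\sum_jB_j\ge2m^{0.8}\Big)\ge0.9.\tag{16}$$
Then $\sum_j\sigma_jG_j\ge m^{0.8}$ with probability at least $0.8$. If the final state were an independent sample from $\pi$, this probability would be $O(m^{-0.1})$. So some starting state is at distance at least $0.7$ from $\pi$ at real time $t$. For large $t$ this gives $\tau\gtrsim nt$. It remains to arrange (16).

*Bounded $\ell_k$.* Take $m=\min\{R,\lfloor n/4\rfloor\}$ and $h=\ell=1$. Let $\Gamma$ be the last $2m$ sites, and let $x^0$ place $R-m$ units outside $\Gamma$. Put $t=\frac1{20}\ln m$. By Chebyshev's inequality, with probability tending to one, $m^{0.9}$ sites of $\Gamma$ take part in no attempted move. Each has $B_j=\frac12$.

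*Large $\ell=\ell_k$.* Take $h=\lfloor\ell/11\rfloor$ and $m=\lfloor\gamma_0k\rfloor$. Sample a state from $\pi$. Using Lemma 1, choose $m$ low sites and $m$ high sites uniformly to form $\Gamma$. Lower the chosen high sites by $h$ to obtain $x^0$. Given $(\Gamma,x^0)$, the sampled state is $x^\sigma$ with $\sigma$ uniform and balanced.

Call $j\in\Gamma$ a *survivor* if it stays within $0.1\ell$ of its initial height. Flipping $\sigma_j$ creates a gap of $h$ at $j$, which can shrink only when one of the two copies is empty or full there. So a survivor keeps this gap and has $B_j\gtrsim1$. It suffices to find $m^{0.9}$ survivors, with probability tending to one, over a firing time $\gamma\ell^2\ln k$.

Fix a small $\epsilon$, and use slots of length $\delta=\epsilon^3\ell^2/200$. For the slot starting at $s$, call $j$ *quiet* if the centered increments of $N_j^+$ on $[p(s),p(s)+2\delta]$ and of $N_j^-$ on $[s,s+\delta]$ stay within $\epsilon\ell$. Sites are quiet independently, each with probability at least $1-\epsilon$.

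Since $\pi\le8\tilde\pi$ on $\{f\ge n/8\}$, Lemmas 1 and 10 show that with probability $1-O(1/k)$ some low site is quiet and moves by at most $\epsilon\ell$ in the slot. None of its letters is blocked. For large $\ell$, counting them rules out $p(s+\delta)>p(s)+2\delta$, and then gives
$$|p(s+u)-p(s)-u|\le3\epsilon\ell\qquad(0\le u\le\delta).\tag{17}$$
With probability tending to one, (17) holds in each of the first $\lceil\ln k\rceil$ slots.

Say that $j$ *steers* in the slot if its up letters satisfy the quietness condition and $N_j^-(s+u)-N_j^-(s)-u$ stays within $\epsilon\ell$ of $\pm10\epsilon\ell u/\delta$. The sign is chosen at time $s$ to push $j$ toward its initial height. Given the past, these events are independent across sites. By Donsker's theorem, each has probability at least a constant $q>0$.

Under (17), a site that steers in every slot stays within $30\epsilon\ell\le0.1\ell$ of its initial height. Over $r$ slots, the number of such sites in $\Gamma$ dominates a $\mathrm{Binomial}(2m,q^r)$ variable. For $r=\lfloor\gamma\ln k\rfloor$ with $\gamma$ small, this exceeds $m^{0.9}$ with probability tending to one. So (16) holds for some $(\Gamma,x^0)$, with $t=r\delta$. ∎

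Theorem 3 and Lemmas 13 and 14 give the main result.

**Theorem 4.** *There is a universal constant $C$ such that, for every $n\ge2$ and all positive row and column sums,*
$$C^{-1}nT\le\tau(1/4)\le CnT.$$

## 4. CONCLUDING REMARKS

Theorem 4 gives the order of the mixing time for every two-rowed instance, without assumptions on the density or balance of the margins. We have not optimized its constants; Lemma 2 supplies a fully explicit general bound. The proof does not identify the margins for which cutoff occurs. It also relies on the order structure of a single row, so a corresponding formula for three or more rows will need further ideas.
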